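# Lane Covering in Dense Shipper Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shippers who pool their truckload lanes look for tours of at most $K$ legs that cover all lanes with little empty travel. This lane covering problem is APX-hard, and the best published approximation ratio for general $K$ is $1+\ln 2$. We show that most of the difficulty disappears when many lanes share each location. Let the density $\lambda$ be the total lane length divided by the sum, over locations, of the longest incident lane. In Euclidean space of fixed dimension, and for every $K\ge2$, a deterministic polynomial-time algorithm comes within a factor $K/(K-1)+o(1)$ of the linear programming bound as $\lambda\to\infty$. With one extra leg per tour the factor is $1+o(1)$. Without that leg, an excess of order $1/K$ is unavoidable for every $K\ge5$, even in the plane, unless P = NP. For arbitrary metrics we determine the order of the density exponent that is needed. If $K$ is a large constant, $n$ is large, and no lane exceeds $\sqrt K$ times the average length, then $n^{1+O_\varepsilon(1/\log K)}$ lanes on $n$ locations suffice for ratio $1+\varepsilon$. With at least $n^{1+1/(24\ln K)}$ lanes of unit length, it is still NP-hard to beat an absolute constant greater than 1.

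## 1 Introduction

A truck that delivers a full load seldom finds its next load at the same dock. The empty miles in between are paid for through freight rates, and a single shipper can do little about them. Several shippers together can do more, by chaining their regular lanes into closed tours and offering these to a carrier.

Ergun, Kuyzu and Savelsbergh [3] modelled this task as the lane covering problem. It is a network flow problem when tours are unrestricted, and it is NP-hard when a tour may have at most $K$ legs. They proposed a set covering formulation and a greedy heuristic. The worst-case ratio of the heuristic was later found to be $1+\ln 2$ [8]. Such a guarantee allows 69 empty miles per 100 loaded miles in a network that needs none.

The experiments in [3] fix 500 locations and add more and more lanes. The share of empty travel falls, while the number of candidate tours grows until listing them becomes the bottleneck. This raises a basic question. Does the problem become harder or easier as a collaboration adds lanes to the same locations?

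We show that it becomes easier, with no assumption that the lanes are random. We obtain three results.

1. In Euclidean space of fixed dimension, the set covering relaxation can be rounded at a loss of a factor $K/(K-1)+o(1)$ as the density grows (Theorem 2). For the value $K=5$ used in [3], the limit is $1.25$. If one more leg is permitted, the limit is 1. Lane lengths are arbitrary and $K$ is part of the input.

2. In an arbitrary metric, the loss is at most a factor $1+\varepsilon$ once there are $n^{1+A(\varepsilon)/\ln K}$ lanes (Theorem 3 and Corollary 1). Here $K$ is a large constant, $n$ is large, and the longest lane is at most $\sqrt K$ times the average.

3. Both results have the right order (Theorem 1). The excess in the first cannot be $o(1/K)$, and for small $\varepsilon$ the exponent in the second cannot be $1+o(1/\log K)$. This holds unconditionally for the integrality gap, and for all polynomial-time algorithms unless P = NP.

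The algorithms never list all tours. They cut a fractional solution into short segments and record only the number of legs and the approximate endpoints of each segment. In a dense network, segments with the same record are plentiful and can be rebuilt from whole lanes. The empty legs between segments absorb the errors in the endpoints.

## 2 Problem Definition and Complexity

### 2.1 Lane Covering and Density

We are given a metric $c$ on a set $N$ of $n$ nodes, a set $L$ of $m$ arcs of the complete digraph on $N$, called *lanes*, and an integer $K\ge2$. Distances are rational. Euclidean distances can be rounded up to any desired precision, and we ignore this rounding.

A *tour* is a closed walk in which each arc, or *leg*, is labelled *loaded* or *empty*. A loaded leg must be a lane. We allow empty loops of length zero. A *cover* is a collection of tours in which each lane is loaded exactly once. Its *cost* is its total length, and its *repositioning* is its cost minus the total lane length $c(L)$.

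Let $\mathrm{OPT}_K$ be the least cost of a cover by tours of at most $K$ legs. A closed walk splits into simple cycles, and a repeated lane can be labelled empty. Hence this is the cardinality constrained lane covering problem (CCLCP) of [3]. For the same reasons, the linear relaxation of the set covering formulation of [3] has value

$$\mathrm{LP}_K=\min\Big\{\sum_T c(T)x_T:\ \sum_T \ell_{eT}\,x_T=1\ \ \forall e\in L,\ \ x\ge0\Big\}.\tag{1}$$

Here $T$ ranges over tours of at most $K$ legs, and $\ell_{eT}$ is the number of times $e$ is loaded in $T$. Clearly $c(L)\le \mathrm{LP}_K\le \mathrm{OPT}_K$.

Let $w(v)$ be the length of the longest lane entering or leaving $v$, or 0 if there is none. Put

$$H=\sum_{v\in N}w(v),\qquad \lambda=c(L)/H .$$

We call $\lambda$ the *density*. It satisfies $1/2\le\lambda\le n$. If all lanes have equal length and every node is used, then $\lambda=m/n$.

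### 2.2 Hardness in Dense Networks

**Theorem 1** *There is an absolute constant $\gamma>0$ such that, for every fixed $K\ge5$, it is NP-hard to distinguish $\mathrm{OPT}_K=c(L)$ from*

*(a) $\mathrm{OPT}_K\ge(1+\gamma)c(L)$, for metric instances with lanes of unit length and $m\ge n^{1+1/(24\ln K)}$;*

*(b) $\mathrm{OPT}_K\ge(1+\gamma/K)c(L)$, for instances in the Euclidean plane with $\lambda\ge\frac23 n^{1/(24\ln K)}$;*

*(c) $\mathrm{OPT}_K\ge(1+\gamma)c(L)$, for instances in Euclidean $\mathbb R^6$, with no condition on the density.*

*Each class also contains arbitrarily large instances that satisfy the stated inequality and have $\mathrm{LP}_K=c(L)$.*

**Proof:** The reduction is from the following problem.

**Gap 1-in-3 SAT.** *We are given $\nu$ clauses of three literals each, with every variable in at most five clauses. A clause is satisfied when exactly one of its literals is true. Decide whether all clauses can be satisfied or every assignment violates at least $\beta\nu$ of them.*

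This is NP-hard for some constant $0<\beta\le1/4$. Indeed, for 3SAT with five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses [5]. Replace each clause $a\vee b\vee c$ by the standard three clauses $(\bar a,p,q)$, $(b,q,r)$, $(\bar c,r,s)$, where $p,q,r,s$ are new variables.

*The gadget.* We use three colors $0,1,*$. A gadget of depth $q\ge5$ has node layers $0,\dots,q$, and each arc goes from one layer to the next. Layer 0 consists of three *input hubs* and layer $q$ of three *output hubs*, one of each color.

- A variable with $f$ occurrences has nodes $S_i$ in layer 1 and $S_i'$ in layer 2, for $i\in\mathbb Z_{2f}$. There are arcs $S_i\to S_i'$ and $S_i\to S'_{i+1}$.
- Each $S_i$ receives an arc from input hub $*$. It also receives an arc from input hub 1 if $i$ is even, and from input hub 0 if $i$ is odd.
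- Each $S_i'$ has a private path to output hub $*$.
- A clause $C$ has nodes $C^+,C^-$ in layer 3. Suppose that occurrence $j\in\{0,\dots,f-1\}$ of a variable lies in $C$. If it is unnegated, we add $S'_{2j}\to C^+$ and $S'_{2j+1}\to C^-$. If it is negated, we exchange $C^+$ and $C^-$.
- Node $C^+$ has three private paths to output hubs $1,0,0$, and $C^-$ has three private paths to output hubs $0,1,1$.

An arc at a hub is *marked* with the color of that hub. Thus the marked arcs are exactly those in the first and last arc layers. There are $12\nu$ arcs in each arc layer.

Let $t=\lfloor K/5\rfloor$. Arrange $t$ gadgets in a cycle, with depths between 5 and 9 that sum to $K$. Identify the output hubs of each with the input hubs of the next. The resulting digraph $G$ has $K$ layers, and we number them so that layer 0 consists of hubs. Every node of $G$ has equal in-degree and out-degree.

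*The lanes.* Identify the three colors with three distinct vectors in $\{\pm1\}^2$. For (a) and (b) let $D=\lceil\log_2 12\nu\rceil$, and for (c) let $D=0$. Greedily choose a maximal set $\mathcal D\subseteq\{\pm1\}^D$ of *directions* with pairwise Hamming distance at least $D/4$. Hoeffding's inequality gives $|\mathcal D|\ge e^{D/8}$.

Index the coordinates of $\mathbb Z^{D+3}$ by $0,\dots,D+2$. Put $h_1=h_2=2t$, and $h_i=K$ for $i\ge3$. Let $\Lambda$ be the lattice generated by

$$(K,h_1,\dots,h_{D+2})\qquad\text{and}\qquad 2h_i\mathbf e_i\quad(1\le i\le D+2).$$

For $z\in\mathbb Z^{D+3}/\Lambda$, let $\|z\|$ be the least maximum norm of a representative.

The nodes of the instance are the pairs $(g,z)$, where $g$ is a node of $G$, $z\in\mathbb Z^{D+3}/\Lambda$, and $z_0$ is congruent modulo $K$ to the layer of $g$. For each node $(g,z)$, each arc $g\to g'$ and each $a\in\mathcal D$, there is a lane of direction $a$,

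$$(g,z)\to\big(g',\,z+(1,\chi,a)\big).\tag{2}$$

Here $\chi$ is the mark of the arc, or $(0,0)$ if it is unmarked. These lanes are distinct.

Each node of $G$ has $(4t)^2(2K)^D$ copies, and each arc has $|\mathcal D|$ times as many. The construction is therefore polynomial for fixed $K$. In (a) and (b) we have $n\le12\nu K\cdot K^2(2K)^D\le K^{3D}$, so

$$m/n\ge e^{D/8}\ge n^{1/(24\ln K)}.\tag{3}$$

We choose the metric at the end.

*Satisfiable formulas.* We color all arcs of $G$, respecting the marks, so that each color is conserved at each node. For a true variable, send $*$ along $S_i\to S'_{i+1}$ and the other color of $S_i$ along $S_i\to S'_i$. For a false variable, do the opposite. From $S'_i$, send $*$ along the private path and the other color to the clause node. Then $C^+$ receives the truth values of its literals and $C^-$ receives their complements, as required.

Fix a color $\chi$ and a direction $a$. The lanes of direction $a$ over arcs of color $\chi$ are balanced at every node, so they split into closed walks. Consider $K$ consecutive such lanes starting in layer 0. They start and end over the hub of color $\chi$, and their displacement is $(K,2t\chi,Ka)\in\Lambda$. They therefore form a tour. Hence $L$ splits into fully loaded tours of $K$ legs, and $\mathrm{OPT}_K=c(L)$ in every metric.

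*The structure of a tour.* Now take any cover by tours of at most $K$ legs. For one of its tours, let $\ell$ be the number of loaded legs, and let $r$ be the sum of $\|z'-z\|$ over its empty legs $(g,z)\to(g',z')$. We give the tour a color in $\{\pm1\}^2$ and declare at most $32r$ of its lanes *spoiled*.

If $r\ge\ell$, the color is arbitrary and all its lanes are spoiled. Suppose that $r<\ell$. Represent each loaded leg by its vector in (2), and each empty leg by a shortest representative. The sum of these vectors lies in $\Lambda$. Its coordinate 0 lies in $[\ell-r,\ell+r]\subset(0,2K)$, so it equals $K$. It follows that each coordinate $i\ge1$ of the sum is an odd multiple of $h_i$. It also follows that $\ell\ge K-r$, so the tour has at most $r$ empty legs.

In coordinate 0 the tour winds once around the cycle $\mathbb Z_K$, with at most $r$ backward unit steps. Exactly $h_i$ of the $K$ arc layers move coordinate $i$. Thus at most $h_i+r$ loaded legs move coordinate $i$, and their signed sum has absolute value at least $h_i-r$. So there is a sign $\omega_i$ such that at most $r$ loaded legs move coordinate $i$ by $-\omega_i$.

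Give the tour the color $(\omega_1,\omega_2)$. At most $2r$ of its lanes carry a mark different from this color. If $D>0$, the Hamming distances from the directions of its lanes to $(\omega_3,\dots,\omega_{D+2})$ sum to at most $rD$. At most one direction is at distance less than $D/8$ from that vector. Hence all but at most $8r$ of the lanes have one direction, which we call the direction of the tour. If $D=0$, there is only one direction.

Call a loaded leg *deviant* if it has a mark other than the tour's color, or a direction other than the tour's direction. There are at most $10r$ deviant legs. A lane is spoiled if it is deviant, or if it is next to a deviant or empty leg on its tour. This spoils at most $30r+2r=32r$ lanes. Finally, give every lane the color of its tour.

*Decoding.* Fix a gadget, a direction $a$, and a position $z$ for layer 1 of the gadget. Place each non-hub node $g$ in layer $i$ of the gadget at $(g,z+(i-1)(1,0,0,a))$. The lanes of direction $a$ incident with these nodes form a *sheet*. A sheet has exactly one lane over each arc of the gadget, and the sheets partition $L$.

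Consider a non-hub node of a sheet at which no lane of the sheet is spoiled. Each entering lane of the sheet is followed on its tour by a lane of the same direction, hence of the same sheet. So the colors are conserved at this node. Moreover, an unspoiled marked lane has the color of its mark.

Suppose that, in some sheet, no lane at the nodes $S_i,S_i'$ of a variable or on their private paths is spoiled. Exactly $2f$ lanes of color $*$ enter the nodes $S_i'$. Each $S_i'$ needs one for its private path, so each receives exactly one. The remaining lanes form a perfect matching between the $S_i$ and the $S_i'$. They are therefore either all of the form $S_i\to S'_i$ or all of the form $S_i\to S'_{i+1}$. Set the variable true in the first case and false in the second. Set variables with a spoiled lane arbitrarily.

If no lane of the three variables of a clause $C$ is spoiled, the colors entering $C^+$ are the values of its literals. If the paths leaving $C^+$ are also unspoiled, these colors are $1,0,0$, and $C$ is satisfied. One spoiled lane affects at most five clauses, and a sheet has at most $108\nu$ lanes. So if every assignment violates at least $\beta\nu$ clauses, then with $\beta'=\beta/540$,

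$$\text{at least }\beta'm\text{ lanes are spoiled, and }\sum_{\text{tours}}r\ge\beta'm/32.\tag{4}$$

*The metrics.* For (a), let distinct nodes $(g,z)$ and $(g',z')$ be at distance $\max\{1,\|z-z'\|\}$. Lanes have length 1, and (3) gives the required number of lanes. By (4), the repositioning is at least $\beta'c(L)/32$.

For (b), take a regular $K$-gon with unit sides. Place the nodes at distinct rational points, with $(g,z)$ within distance $0.1$ of corner $z_0 \bmod K$. Lane lengths lie in $[0.8,1.2]$, so (3) gives the required density. A tour with a spoiled lane has $r>0$, and hence $1\le\ell<K$. One of its empty legs must then change corners, and this leg has length at least $0.8$. By (4) there are at least $\beta'm/K$ such tours. The repositioning is thus at least $\frac23\beta'c(L)/K$.

For (c), put $\xi_0=z_0/K$ and $\xi_j=z_j/(4t)-z_0/(2K)$ for $j=1,2$. This linear map takes $\Lambda$ onto $\mathbb Z^3$. So

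$$\Phi(z)=K\big(e^{2\pi \mathrm i\xi_0},e^{2\pi \mathrm i\xi_1},e^{2\pi \mathrm i\xi_2}\big)\in\mathbb C^3=\mathbb R^6$$

is well defined modulo $\Lambda$. From $5\le K/t\le9$ we get $\frac56|z|_\infty\le K|\xi|_\infty\le\frac{11}4|z|_\infty$. Also $|e^{2\pi \mathrm iy}-1|\le2\pi|y|$, and $|e^{2\pi \mathrm iy}-1|\ge4|y|$ when $|y|\le1/2$. Hence

$$3\|z-z'\|\le|\Phi(z)-\Phi(z')|\le30\|z-z'\|.$$

Place the nodes at distinct rational points, with $(g,z)$ within distance 1 of $\Phi(z)$. Lanes have length at most 32, and all distances are at least $\|z-z'\|$. By (4), the repositioning is at least $\beta'c(L)/1024$. Thus $\gamma=\beta'/1024$ works in all three cases.

*Integrality gaps.* Take the four unnegated clauses on four variables, or any number of disjoint copies of this formula. Each variable lies in three clauses and 3 does not divide 4. So every assignment violates at least a quarter of the clauses, and (4) holds.

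For each variable, mix its true and false colorings with weights $1/3$ and $2/3$. Each color is then fractionally conserved at every node of $G$. The argument for satisfiable formulas decomposes the lifted circulations into fully loaded tours of $K$ legs. Hence $\mathrm{LP}_K=c(L)$. □

## 3 Literature

The closest earlier work is that of Immorlica, Mahdian and Mirrokni [8]. They proved that the greedy algorithm of [3] has ratio $1+\ln2$ in metric graphs, and that this analysis is tight. They also improved the ratio for small $K$ and proved APX-hardness. We know of no better published guarantee for Euclidean instances. Ergun et al. [4] developed heuristics for a version with timing constraints, and Özener and Ergun [10] studied how to share the cost of a cover.

Density is known to close the integrality gap in related packing problems. Haxell and Rödl [7] showed that the integer and fractional packing numbers of a fixed subgraph differ by $o(n^2)$. Nutov and Yuster [9] proved the analogue for directed cycles. These bounds are informative when there are on the order of $n^2$ arcs. Our results use the freedom to reposition, and they apply to much sparser networks.

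Several of our tools are borrowed. Grouping objects into few types before rounding goes back to Fernandez de la Vega and Lueker [6]. We use randomized rounding with conditional expectations [11], and a ball growing argument of the kind found in [2]. The gadget in Theorem 1 is in the spirit of Vygen's hardness result for disjoint paths in Eulerian acyclic instances [13]. Overlaying many copies of a graph along different direction vectors is the idea behind Ruzsa–Szemerédi graphs [12] and lower bounds for spanners [1]. In our construction, the first generator of $\Lambda$ forces a tour to keep nearly one direction even when it may reposition.

## 4 Solution Approaches for Dense Networks

### 4.1 Solving the Relaxation

If $K\ge n$, every simple cycle is feasible. The minimum cost circulation algorithm of [3] then finds a cover of cost $\mathrm{LP}_K$, because every solution of (1) defines a feasible circulation. We therefore assume that $K<n$.

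Problem (1) can be solved without listing tours. For each $u\in N$, form a network on $N\times\{0,\dots,K\}$. Between consecutive layers it has an empty arc for each ordered pair of nodes, including loops, and a loaded arc for each lane. Tours through $u$ correspond to paths from $(u,0)$ to $(u,K)$. Thus (1) becomes a linear program of polynomial size in the arc flows. Path decomposition gives an optimal solution with polynomially many tours. We delete loops and tours without a loaded leg, so that $x_T\le1$ for all $T$.

We will modify this weighted list of tours. Its *cost* is $\sum_Tx_Tc(T)$. If $\alpha_e\le1$ is the total weight of the loaded occurrences of lane $e$, its *loss* is $\sum_e(1-\alpha_e)c(e)$. To *unload* a leg is to relabel it as empty, which changes only the loss. To *shortcut* consecutive empty legs is to replace them by one empty leg, which increases neither the cost nor the number of legs. Tours with no loaded leg are always discarded.

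### 4.2 Rounding by Segments

Suppose that each tour in the list is written as $P_1z_1P_2z_2\cdots P_rz_r$ with $r\ge1$. Each *segment* $P_i$ is a walk with at least one leg, and each *link* $z_i$ is a single empty leg.

Suppose also that each segment has a *type* $\tau$. A type comes with *anchors* $p_\tau,q_\tau\in N$, an integer $k_\tau\ge1$, and positive numbers $s_\tau,b_\tau$ with $c(p_\tau,q_\tau)\le b_\tau$. Every segment of type $\tau$ must satisfy two conditions:

- it has exactly $k_\tau$ legs, each of length at most $b_\tau/k_\tau$;
- it starts within distance $s_\tau$ of $p_\tau$ and ends within distance $s_\tau$ of $q_\tau$.

Let $M_\tau$ be the total weight of the segments of type $\tau$, and let $n_\tau$ be the number of distinct nodes on them.

**Lemma 1** *Given such a list, with weights at most 1 and at most $K'$ legs per tour, one can find in deterministic polynomial time a cover by tours of at most $K'$ legs whose cost is at most*

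$$\mathrm{cost}+2\,\mathrm{loss}+6\sum_\tau s_\tau M_\tau+2\sum_\tau \frac{n_\tau k_\tau^2b_\tau^2}{s_\tau}.\tag{5}$$

**Proof:** The *word* of a tour is the cyclic sequence $\tau_1\cdots\tau_r$ of its segment types. Its *price* is

$$\sum_i c(q_{\tau_i},p_{\tau_{i+1}})\le\sum_ic(z_i)+2\sum_is_{\tau_i}.$$

If $\tau_i=\tau_j$ with $i<j$, split the word into the cyclic words $\tau_i\cdots\tau_{j-1}$ and $\tau_j\cdots\tau_{i-1}$, each with the original weight. This preserves the letters and the consecutive pairs, and hence the total price. Repeat until no word has a repeated letter. Every word satisfies $\sum_i(k_{\tau_i}+1)\le K'$.

All random choices in the following procedure are independent.

---

**procedure Round**

1. Each lane picks at most one of its loaded occurrences, an occurrence in tour $T$ having probability $x_T$. Each empty occurrence inside a segment of $T$ is picked with probability $x_T$. Each word is picked with probability equal to its weight.

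2. For each type $\tau$, each $1\le i<k_\tau$ and each node $v$, consider the picked occurrences in segments of type $\tau$. Let $I_{\tau iv}$ count those in position $i$ that end at $v$. Let $O_{\tau iv}$ count those in position $i+1$ that start at $v$. Join $\min(I_{\tau iv},O_{\tau iv})$ disjoint pairs of them. The resulting walks are *chains*, and a chain is *complete* if it has $k_\tau$ legs.

3. Assign as many complete chains as possible, one to one, to letters of the same type in picked words.

4. For each picked word that received a chain, join its chains in cyclic order by single empty legs. Cover every remaining lane by going out and back.

---

The output is a cover by tours of at most $K'$ legs.

Let $F_\tau$ be the number of picked first legs of type $\tau$, and let $X_\tau$ be the number of picked words containing $\tau$. Put $U_\tau=\sum_{i,v}|I_{\tau iv}-O_{\tau iv}|$. Every incomplete chain has an end left unpaired in Step 2, so there are at most $U_\tau$ incomplete chains of type $\tau$. The number of complete chains is between $F_\tau-U_\tau$ and $F_\tau$. Hence the unused chains and unfilled letters of type $\tau$ together number at most $2U_\tau+|F_\tau-X_\tau|$.

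To bound the length of a tour built from a word, route it through all anchors of that word. A filled letter costs at most the length of its chain plus $2s_\tau$. An unfilled letter costs at most $b_\tau$. An unused chain has length at most $b_\tau$, so covering its lanes out and back costs at most its length plus $b_\tau$. The cost of the cover is therefore at most

$$Y+\sum_\tau b_\tau\big(2U_\tau+|F_\tau-X_\tau|\big).\tag{6}$$

Here $Y$ is the sum of the lengths of the picked occurrences, twice the lengths of the lanes that picked nothing, the prices of the picked words, and $2\sum_\tau s_\tau X_\tau$. By linearity,

$$\mathbb E Y\le\mathrm{cost}+2\,\mathrm{loss}+4\sum_\tau s_\tau M_\tau .$$

Each of $I_{\tau iv},O_{\tau iv},F_\tau,X_\tau$ is a sum of independent 0–1 variables, so its variance is at most its mean. Since segments are walks, $I_{\tau iv}$ and $O_{\tau iv}$ have a common mean $\mu_{\tau iv}$, with $\sum_v\mu_{\tau iv}=M_\tau$. Both $F_\tau$ and $X_\tau$ have mean $M_\tau$. Thus

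$$\mathbb E(I_{\tau iv}-O_{\tau iv})^2\le4\mu_{\tau iv},\qquad \mathbb E(F_\tau-X_\tau)^2\le4M_\tau .$$

Only the $n_\tau$ nodes on segments of type $\tau$ contribute to $U_\tau$. For these nodes, and for $F_\tau-X_\tau$, replace each absolute value $|Z|$ in (6) by its upper bound $\theta Z^2/4+1/\theta$, where $\theta=s_\tau/(k_\tau b_\tau)$. The expected contribution of type $\tau$ is then at most

$$2k_\tau b_\tau\Big(\theta M_\tau+\frac{n_\tau}\theta\Big)=2s_\tau M_\tau+\frac{2n_\tau k_\tau^2b_\tau^2}{s_\tau}.$$

We have bounded the cost by a quadratic polynomial in the indicators of Step 1, with expectation at most (5). Its conditional expectations can be computed in polynomial time. Fixing the choices one at a time, without increasing the conditional expectation, proves the lemma. □

### 4.3 Euclidean Networks

Say that a metric has *dimension at most $d$* if, for all $0<s\le R$, a ball of radius $R$ contains at most $(4R/s)^d$ nodes at pairwise distances greater than $s$. This holds in $\mathbb R^d$, and in every metric of doubling dimension $d$.

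**Theorem 2** *Let the metric have dimension at most $d$, let $K\ge2$ and $\rho\ge2$ be integers, and put*

$$E=\frac{16}{\rho}\,c(L)+8\rho^8(8\rho)^{2d}H .$$

*In deterministic time polynomial in the input size and $\rho$, one can find*

*(a) a cover by tours of at most $K+1$ legs with cost at most $\mathrm{LP}_K+E$;*

*(b) a cover by tours of at most $K$ legs with cost at most $\mathrm{LP}_K+\frac{c(L)}{K-1}+E$.*

*For fixed $d$, the choice $\rho=\max\{2,\lfloor\lambda^{1/(2d+9)}\rfloor\}$ gives $E=O(\lambda^{-1/(2d+9)})\,c(L)$, uniformly in $K$ and $n$.*

**Proof:** Start with an optimal solution of (1). We first give every tour an empty leg.

For (a), add an empty loop to each fully loaded tour. For (b), do the same when the tour has fewer than $K$ legs. Replace a fully loaded tour of $K$ legs and weight $x$ by $K$ copies of weight $x/(K-1)$, and unload a different leg in each copy. Every lane keeps $\alpha_e=1$. The fully loaded tours have total weighted length at most $c(L)$, so the cost rises by at most $c(L)/(K-1)$.

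A *run* is a maximal sequence of consecutive loaded legs. We perform two unloading steps.

1. Replace each tour by $\rho$ copies, sharing its weight equally. In copy $j$, unload each leg whose position in its run is congruent to $j$ modulo $\rho$. The loss is $c(L)/\rho$, and all runs now have fewer than $\rho$ legs.

2. In each resulting run $Q$, unload the lanes shorter than $c(Q)/\rho^2$. Their total length is at most $c(Q)/\rho$, so the additional loss is at most $c(L)/\rho$.

Shortcut consecutive empty legs. The remaining runs are the segments, and the empty legs are the links. Every lane of a segment $P$ has length at least $c(P)/\rho^2$.

The *scale* of $P$ is the power of two $\sigma$ with $\sigma/2<c(P)\le\sigma$. For each scale that occurs, choose as anchors a maximal set of nodes at pairwise distances greater than $\sigma/\rho$. The type of $P$ records its scale, its number of legs, and the nearest anchors of that scale to its two ends. The conditions of Section 4.2 hold with $s_\tau=\sigma/\rho$ and $b_\tau=\rho\sigma$. Segments are fully loaded, so $\sum_\tau s_\tau M_\tau\le2c(L)/\rho$. The two middle terms of (5) therefore total at most $16c(L)/\rho$.

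We bound the last term of (5) node by node. If $v$ lies on a segment $P$ of scale $\sigma$, then $\sigma<2c(P)\le2\rho^2w(v)$. The scales that occur at $v$ thus sum to at most $4\rho^2w(v)$.

Both anchors of $P$ lie within distance $2\sigma$ of $v$. Hence at most $\rho(8\rho)^{2d}$ types of scale $\sigma$ occur at $v$, and each contributes $2k_\tau^2b_\tau^2/s_\tau\le2\rho^5\sigma$. The contribution of $v$ is at most $8\rho^8(8\rho)^{2d}w(v)$. Summing over $v$ and applying Lemma 1 completes the proof. □

Since $c(L)\le\mathrm{LP}_K$, the ratio in (b) tends to at most $K/(K-1)$ as $\lambda\to\infty$. Together with Theorem 1(b), this shows that the best limiting ratio in the plane is $1+\Theta(1/K)$ for $K\ge5$, unless P = NP. Under the same assumption, Theorem 1(c) shows that the term in $H$ cannot be dropped, at least from dimension six on.

### 4.4 General Metrics

In a general metric there may be many anchors near a node. However, a ball cannot grow quickly at many different scales, because it never contains more than $n$ nodes. A tour of $K$ legs has room for on the order of $\log K$ scales, and we cut it at a scale where growth is slow.

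Let $\Delta$ be the length of the longest lane divided by the average lane length.

**Theorem 3** *Consider any metric, scaled so that the longest lane has length 1. Let $\rho\ge2$ and $J\ge1$ be integers, and suppose that $K\ge K_0:=5\rho\Delta(8\rho)^J$. In deterministic polynomial time one can find a cover by tours of at most $K$ legs with cost at most*

$$\Big(1+\frac{24}\rho\Big)\mathrm{LP}_K+K_0^6\,n^{1+2\rho/J}.$$

**Proof:** Start with an optimal solution of (1). None of the following steps increases its cost.

*Short lanes.* Put $\eta=1/(\rho\Delta)$. Unload all lanes shorter than $\eta$, and shortcut consecutive empty legs. The loss is at most $m\eta=c(L)/\rho$. Now a tour of length $y$ has at most $2y/\eta$ legs, and a subwalk of length $y$ has at most $2y/\eta+1$ legs.

*The scale.* Let $B(u,R)$ be the set of nodes within distance $R$ of $u$. Put $\Gamma=n^{\rho/J}$ and $\sigma_j=(8\rho)^j$. Call $u$ *bad* for $j\in\{1,\dots,J\}$ if

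$$|B(u,8\sigma_j)|>\Gamma\,|B(u,\sigma_j/\rho)|,$$

and *good* otherwise. Since $8\sigma_j=\sigma_{j+1}/\rho$, the product of these $J$ ratios of ball sizes is at most $n$. Each node is therefore bad for at most $J/\rho$ indices.

Let $\phi_j(z)$ be the number of ends of leg $z$ that are bad for $j$. By averaging, some $j$ satisfies

$$\sum_Tx_T\sum_{z\in T}c(z)\,\phi_j(z)\le\frac2\rho\,\mathrm{LP}_K.\tag{7}$$

Fix this $j$. Write $\sigma=\sigma_j$ and $k=5\sigma/\eta$, so that $k\le K_0$.

*Short tours.* If $c(T)<\sigma$, traverse $T$ exactly $\lceil\sigma/c(T)\rceil$ times and divide its weight by that number. The new tour has length in $[\sigma,2\sigma)$, so it has at most $4\sigma/\eta\le K$ legs. The cost, the loss and the left side of (7) are unchanged.

*Cutting.* View each tour $T$ as a circle of length $c(T)$. Place $\lfloor c(T)/\sigma\rfloor$ equally spaced points on it, with a uniformly random offset. Their spacing lies in $[\sigma,2\sigma)$. A leg is *cut* if it contains one of the points, which happens to leg $z$ with probability at most $c(z)/\sigma$.

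The set of cut legs changes only when a point passes a node, so there are polynomially many outcomes. Replace $T$ by one copy for each outcome, with weight $x_T$ times its probability. Unload the cut legs. Lanes have length at most 1, so this adds at most $c(L)/\sigma\le c(L)/\rho$ to the loss.

Call a maximal nonempty sequence of uncut legs a *piece*. A piece has length less than $2\sigma$, and so at most $k$ legs. Unload every piece that has a bad end. Each end of a cut leg adjoins at most one piece. By (7), the additional loss is at most

$$\sum_Tx_T\sum_{z\in T}\frac{c(z)}\sigma\,\phi_j(z)\cdot2\sigma\le\frac4\rho\,\mathrm{LP}_K .$$

The total loss is now at most $6\,\mathrm{LP}_K/\rho$. The remaining pieces are the segments. Shortcut the legs between consecutive segments to form the links. A tour $T$ has at most $c(T)/\sigma$ segments, so their total weight is at most $\mathrm{LP}_K/\sigma$.

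*Types.* Choose as anchors a maximal set of good nodes at pairwise distances greater than $s=2\sigma/\rho$. The type of a segment records its number of legs and the nearest anchors to its ends. The conditions of Section 4.2 hold with $s_\tau=s$ and $b_\tau=2\sigma k$. Also $\sum_\tau s_\tau M_\tau\le2\,\mathrm{LP}_K/\rho$. The two middle terms of (5) therefore total at most $24\,\mathrm{LP}_K/\rho$.

The anchors of a segment through $v$ lie in $B(v,3\sigma)$. Among the anchors in this ball, let $u_0$ minimize $|B(u_0,\sigma/\rho)|$. The balls of radius $\sigma/\rho$ around these anchors are disjoint, and all lie in $B(u_0,8\sigma)$. Since $u_0$ is good, there are at most $\Gamma$ such anchors.

Hence at most $k\Gamma^2$ types occur at each node. The last term of (5) is at most

$$2n\cdot k\Gamma^2\cdot\frac{k^2(2\sigma k)^2}{2\sigma/\rho}=4\sigma\rho\,k^5n\Gamma^2\le K_0^6\,n^{1+2\rho/J}.$$

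Lemma 1 completes the proof. □

**Corollary 1** *For each $0<\varepsilon\le1/2$ there is a constant $A=O(\varepsilon^{-1}\log\varepsilon^{-1})$ with the following property. Fix $K\ge e^A$. For all sufficiently large $n$, and every metric instance with $\Delta\le\sqrt K$ and $m\ge n^{1+A/\ln K}$, one can find in polynomial time a cover by tours of at most $K$ legs with cost at most $(1+\varepsilon)\mathrm{LP}_K$.*

**Proof:** Take $\rho=\lceil48/\varepsilon\rceil$, $A=32\rho\ln(8\rho)$ and $J=\lfloor\ln K/(4\ln 8\rho)\rfloor$. Then $J\ge1$, $K_0\le5\rho K^{3/4}\le K$, and $2\rho/J\le A/(2\ln K)$. In the units of Theorem 3 we have $m=\Delta c(L)$. The additive term there is at most $K^7n^{-A/(2\ln K)}c(L)$, which is at most $\varepsilon\,\mathrm{LP}_K/2$ for large $n$. □

The instances of Theorem 1(a) have $\Delta=1$. So for each fixed $\varepsilon<\gamma$, the exponent in Corollary 1 is best possible up to the value of the constant $A$.

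## 5 Consequences for Collaboration

Our guarantees are relative to $\mathrm{LP}_K$, so they also apply to cost sharing. An optimal dual solution of the set covering relaxation gives lane prices $\pi_e\ge0$ that sum to $\mathrm{LP}_K$. The prices on any feasible cycle sum to at most its length. Consequently no group of shippers is charged more than it would pay to cover its own lanes.

In a Euclidean network of fixed dimension, Theorem 2(b) shows that these prices pay for the computed cover up to a deficit of $(1/(K-1)+o(1))\,c(L)$ as $\lambda\to\infty$. Under the assumptions of Corollary 1, the deficit is at most $\varepsilon\,\mathrm{LP}_K$.

The proof of Theorem 2 also locates the remaining Euclidean gap. The term $c(L)/(K-1)$ can be replaced by $W/(K-1)$, where $W$ is the weighted length of the fully loaded $K$-leg tours in the fractional solution. When such tours carry a vanishing share of the freight and $\lambda\to\infty$, the algorithm is asymptotically optimal without an extra leg.

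## 6 Conclusions

Adding lanes to a fixed set of locations multiplies the candidate tours, but it also makes parts of tours interchangeable. In Euclidean space of fixed dimension, any density that tends to infinity reduces the worst-case excess cost to order $1/K$. In general metrics, with large constant $K$ and lanes of comparable length, near-optimal solutions become attainable at $n^{1+\Theta(1/\log K)}$ lanes.

These results are asymptotic. We have run no experiments, and our constants are too large to account for the performance observed in [3] on 500 nodes. The results also give no improvement over $1+\ln2$ for sparse networks. It remains to find the exact limiting ratio in the plane, which for $K\ge5$ lies between $1+\gamma/K$ and $K/(K-1)$ unless P = NP, and the true rate of convergence in $\lambda$.
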